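# NEWTON TYPE METHODS WITH A POSITIVE DEFINITE LIMIT MATRIX: EXACT RATES WITHOUT STRICT COMPLEMENTARITY, AND THE CRITICAL CONES THAT ALLOW SUPERLINEAR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study full-step sequential quadratic programming when its symmetric matrices tend to a positive definite limit $M$. The Lagrange multiplier is assumed unique; strict complementarity and linear independence are not required. For each convergent sequence, either the convergence is two-step superlinear, or the ratio of successive errors in the norm of $M$ has a limit in a finite set. The worst case is given by a number $\rho(M)$, a singular value relative to the critical cone. The second part of the paper determines the polyhedral cones on which the weak second-order sufficient condition always provides an $M$ with $\rho(M)=0$. They are the cones with at most four facets and those of dimension at most three modulo their lineality space. On every other polyhedral cone there are quadratic programs whose best rate is arbitrarily close to one. Hence, with at most four weakly active constraints, the Hessian can be convexified while keeping two-step quadratic convergence. With five, there are problems on which no continuous positive definite choice of the matrix gives local superlinear convergence.

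**Running head:** Newton type methods with positive definite matrices

**Key words:** Nonlinear programming, sequential quadratic programming, convexification, rate of convergence, copositive matrices.

**AMS subject classification:** Primary 90C55, secondary 90C30, 65K05, 15B48.

## 1. Introduction

This paper is concerned with the price of using convex subproblems in Newton type methods for nonlinear programming. Bonnans [5] proved that Newton's method converges quadratically when the multiplier is unique and the weak second-order sufficient condition holds. That condition makes the Hessian $H$ of the Lagrangian positive on the critical cone $C$, but $H$ may be indefinite on the space spanned by $C$. The subproblems are then nonconvex, and the theorem applies to a suitably chosen stationary point of each of them. In practice $H$ is often replaced by a positive definite matrix. We ask what rate can then be kept under the hypotheses of [5].

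If strict complementarity holds, $C$ is a subspace and the answer is classical. A positive definite matrix can agree with $H$ on $C$, and this gives two-step superlinear convergence (Powell [18]; see also Boggs, Tolle and Wang [4]). For other matrices the exact linear rate is a spectral radius (Messerer, Baumgärtner and Diehl [16], Frey et al. [9]). Practical treatments of an indefinite Hessian are given by Gill and Wong [10] and Gould and Robinson [11].

Without strict complementarity, superlinear convergence of a given sequence is characterized in [5, Thm 6.2], and in greater generality by Fernández, Izmailov and Solodov [8] and Sarabi [19]. These criteria do not say whether some positive definite matrix meets them, or what the rate is otherwise. We know of no earlier answer to these questions when $H$ is indefinite on the span of $C$. In that case no positive definite matrix is close to $H$, even on that span.

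We first find the exact rate when the multiplier is unique, full steps are taken, and the symmetric matrices $M^k$ tend to a positive definite $M$. The worst case is

$$\rho(M)=\max\{z^T(M-H)u;\ u,z\in C,\ u^TMu\le 1,\ z^TMz\le 1\}.$$

The main point is that the ratio of successive errors is asymptotically nondecreasing. A slow start in a critical direction is therefore never repaired later, and superlinear convergence from all nearby points, even in the root sense, requires $\rho(M)=0$. Numbers such as $\rho(M)$ are the cone-constrained singular values of Seeger and Sossa [20]. Our limit iteration is essentially the alternating projection method used to compute them by Barbarino, Gillis and Sossa [2].

The second part of the paper determines the polyhedral cones $C$ for which every $H$ positive on $C\setminus\{0\}$ admits an $M$ with $\rho(M)=0$. This holds exactly when $C$ has at most four facets, or has dimension at most three modulo its lineality space. For an orthant, this statement reduces to Diananda's theorem [6] and Horn's counterexample (see Hall and Newman [12]). The cone over a square is covered by a result of Anstreicher and Burer [1]. We treat all polyhedral cones, since the critical cone need not be simplicial under the hypotheses of [5]. We also show that there is no intermediate case: on all remaining cones, the best rate can be arbitrarily close to one.

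## 2. Newton type methods with positive definite matrices

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$ have locally Lipschitz second derivatives, and let $I,J$ be a partition of $\{1,\dots,p\}$. As in [5], $y\ll0$ means $y_I\le0$ and $y_J=0$. The problem is

$$\min f(x);\quad g(x)\ll0. \tag{2.1}$$

In sections 2 and 3 we assume:

**(U)** The point $\bar x$ is feasible and has exactly one Lagrange multiplier $\bar\lambda$.

Let $H(x,\lambda)$ be the Hessian in $x$ of the Lagrangian $f+\lambda^Tg$, and put $H:=H(\bar x,\bar\lambda)$. Define

$$I^0:=\{i\in I;\ g_i(\bar x)=0=\bar\lambda_i\},\qquad I^*:=J\cup\{i\in I;\ \bar\lambda_i>0\},$$

$$C:=\{d;\ g'_{I^*}(\bar x)d=0,\ g'_{I^0}(\bar x)d\le0\}.$$

The constraints in $I^0$ are called weakly active, and $C$ is the critical cone. A symmetric matrix is *copositive* on a cone if its quadratic form is nonnegative there. It is *strictly copositive* if the form is positive at every nonzero point of the cone. The weak second-order sufficient condition is the strict copositivity of $H$ on $C$.

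Let $\Lambda$ be the cone of those $\mu\in\mathbb R^p$ that vanish outside $I^*\cup I^0$ and satisfy $\mu_{I^0}\ge0$. If $\mu\in\Lambda$ and $g'(\bar x)^T\mu=0$, then $\bar\lambda+s\mu$ is a multiplier for small $s>0$. Hence (U) gives

$$g'(\bar x)^T\mu\ne0\quad\text{for all }\mu\in\Lambda\setminus\{0\}. \tag{2.2}$$

By Motzkin's alternative (see Kyparisis [15]),

$$g'_{I^*}(\bar x)\text{ is onto, and some }v\text{ satisfies } g'_{I^*}(\bar x)v=0,\quad g'_{I^0}(\bar x)v<0. \tag{2.3}$$

**Algorithm 1.**

0) Choose $(x^0,\lambda^0)$; $k\leftarrow0$.

1) Choose a symmetric positive definite matrix $M^k$. Compute the solution $d^k$ and a multiplier $\lambda^{k+1}$ of

$$\min_d\ \nabla f(x^k)^Td+\tfrac12d^TM^kd;\quad g(x^k)+g'(x^k)d\ll0. \tag{2.4}$$

2) Put $x^{k+1}\leftarrow x^k+d^k$, $k\leftarrow k+1$, and go to 1).

We fix a symmetric positive definite matrix $M$ and write

$$\|u\|_M:=(u^TMu)^{1/2},\qquad B:=M-H,\qquad e^k:=x^k-\bar x,\qquad \eta^k:=\|e^k\|+\|M^k-M\|.$$

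The letters $c,c_1$ denote constants that depend only on the problem and on $M$.

**DEFINITION 2.1.** *The rate of $M$ is*

$$\rho(M)=\rho(M;H,C):=\max\{z^T(M-H)u;\ u,z\in C,\ \|u\|_M\le1,\ \|z\|_M\le1\}.$$

Thus $\rho(M)\ge0$, and

$$z^T(M-H)u\le\rho(M)\|u\|_M\|z\|_M\quad\text{for all }u,z\in C. \tag{2.5}$$

For $e\in\mathbb R^n$, let $Te$ be the minimizer of $\frac12y^TMy-y^TBe$ over $y\in C$. It is the projection of $M^{-1}Be$ onto $C$ in the norm $\|\cdot\|_M$, so $T$ is Lipschitz and positively homogeneous. The optimality conditions are

$$Te\in C;\qquad z^TBe\le z^TM\,Te\ \text{ for all }z\in C,\ \text{ with equality for }z=Te. \tag{2.6}$$

For $u\neq0$ put $R(u):=\|Tu\|_M/\|u\|_M$. Let $\Sigma$ be the set of $\sigma>0$ for which there exist $u,z\in C$ with

$$\|u\|_M=\|z\|_M=1,\qquad Tu=\sigma z,\qquad Tz=\sigma u.$$

**LEMMA 2.1.**

*(i) $\rho(M)=\max\{\|Tu\|_M;\ u\in C,\ \|u\|_M\le1\}$.*

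*(ii) If $u\in C$ and $Tu\ne0$, then $R(Tu)\ge R(u)$, and equality implies $R(u)\in\Sigma$.*

*(iii) The set $\Sigma$ is finite. It is empty if $\rho(M)=0$; otherwise its largest element is $\rho(M)$.*

*Proof.* By (2.6) and the Cauchy–Schwarz inequality, $\|Tu\|_M$ is the maximum of $z^TBu$ over $z\in C$ with $\|z\|_M\le1$. This gives (i).

For (ii), use the equality in (2.6), the symmetry of $B$, and then the inequality in (2.6) with $e=Tu$ and $z=u$:

$$\|Tu\|_M^2=(Tu)^TBu=u^TB\,Tu\le u^TM\,T^2u\le\|u\|_M\|T^2u\|_M.$$

Hence $R(Tu)\ge R(u)$. If both equal $\sigma$, the last inequality is an equality, so $T^2u=\sigma^2u$. Normalizing $u$ and $Tu$ shows that $\sigma\in\Sigma$.

By (i), $\Sigma\subset(0,\rho(M)]$. If $\rho(M)>0$, applying (ii) to a maximizer in (i) gives $\rho(M)\in\Sigma$.

Finiteness is known [20]; here is a proof. Take $\sigma,u,z$ as in the definition of $\Sigma$. Let $P_1,P_2$ be the $M$-orthogonal projections onto the spans of the smallest faces of $C$ containing $u$ and $z$, respectively. By (2.6), $\sigma z=P_2M^{-1}Bu$ and $\sigma u=P_1M^{-1}Bz$. So $\sigma^2$ is an eigenvalue of $P_1M^{-1}BP_2M^{-1}B$, and there are finitely many such matrices. □

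The next lemma shows that $T$ is the first-order model of Algorithm 1.

**LEMMA 2.2.** *There is $\delta_0>0$ such that, if $\eta^k\le\delta_0$, problem (2.4) has a unique solution and, for any associated multiplier,*

$$\|e^{k+1}\|+\|\lambda^{k+1}-\bar\lambda\|\le c\|e^k\|, \tag{2.7}$$

$$\operatorname{dist}(e^{k+1},C)\le c\|e^k\|^2, \tag{2.8}$$

$$\|e^{k+1}-Te^k\|\le c\,\eta^k\|e^k\|. \tag{2.9}$$

*If $g$ is affine, then $e^{k+1}\in C$.*

*Proof.* Write $x,e$ for $x^k,e^k$, and put

$$\ell(d):=g(x)+g'(x)d,\qquad a:=\nabla f(x)+g'(x)^T\bar\lambda=He+O(\|e\|^2).$$

a) *The step.* For $i\in I^*\cup I^0$ we have $\ell_i(-e)=O(\|e\|^2)$. By (2.3) there is $w=O(\|e\|^2)$ with $\ell_{I^*}(w-e)=0$. There is also $v(x)$, tending to $v$ as $x\to\bar x$, with $g'_{I^*}(x)v(x)=0$. For a large fixed $K$ and small $e$, the vector

$$\hat d:=w-e+K\|e\|^2v(x)$$

is then feasible for (2.4) and satisfies $\bar\lambda^T\ell(\hat d)=0$. So (2.4) has a unique solution $d^k$.

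Up to a constant, the cost in (2.4) equals $a^Td+\frac12d^TM^kd-\bar\lambda^T\ell(d)$, and $\bar\lambda^T\ell(d^k)\le0$. Therefore

$$a^Td^k+\tfrac12(d^k)^TM^kd^k\le a^T\hat d+\tfrac12\hat d^TM^k\hat d=O(\|e\|^2).$$

Since $M^k$ is uniformly positive definite for small $\delta_0$, we get $d^k=O(\|e\|)$.

b) *The multiplier.* The constraints inactive at $\bar x$ are now inactive in (2.4). Hence $\mu:=\lambda^{k+1}-\bar\lambda$ belongs to $\Lambda$, and

$$a+M^kd^k+g'(x)^T\mu=0. \tag{2.10}$$

By (2.2) and compactness, $\|\mu\|\le c\|g'(x)^T\mu\|$ for $x$ near $\bar x$. This proves (2.7). In particular the positive components of $\bar\lambda_I$ remain positive in $\lambda^{k+1}$, so $\ell_{I^*}(d^k)=0$.

c) *The expansion.* For $i\in I^*\cup I^0$ put $b_i:=g_i'(\bar x)e^{k+1}-\ell_i(d^k)$. Then $b=O(\|e\|^2)$, and $b=0$ if $g$ is affine. The vector $y=e^{k+1}$ satisfies

$$g'_{I^*}(\bar x)y=b_{I^*},\qquad g'_{I^0}(\bar x)y\le b_{I^0}, \tag{2.11}$$

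with equality for each $i\in I^0$ such that $\mu_i>0$. Hoffman's error bound [14] gives (2.8), and $b=0$ gives the last assertion.

Relation (2.10) can be written

$$Me^{k+1}-Be+g'(\bar x)^T\mu=r,\qquad r=O(\eta^k\|e\|).$$

So $e^{k+1}$ minimizes $\frac12y^TMy-y^T(Be+r)$ subject to (2.11). For $(r,b)=0$ the minimizer is $Te$. The solution of a strictly convex quadratic program is a Lipschitz function of the linear term and the right-hand side, on the set of data for which the program is feasible (Yen [21]). This yields (2.9). □

## 3. The exact rate of convergence

When $e^k\ne0$, put

$$u^k:=e^k/\|e^k\|_M,\qquad q^k:=\|e^{k+1}\|_M/\|e^k\|_M.$$

If $\eta^k\le\delta_0$, Lemma 2.2 shows that $q^k\le c$ and

$$\Big\|\frac{e^{k+1}}{\|e^k\|_M}-Tu^k\Big\|\le c\eta^k,\qquad \operatorname{dist}(u^{k+1},C)\le\frac{c\|e^k\|}{q^k}\quad(\text{if }q^k>0). \tag{3.1}$$

The errors in (3.1) need not be summable. The finiteness of $\Sigma$ nevertheless lets us transfer the monotonicity of Lemma 2.1 to the algorithm.

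**LEMMA 3.1.** *Let $r>0$, $r\notin\Sigma$. There exist $\alpha,\delta>0$ such that, whenever $\eta^k\le\delta$ and $\eta^{k+1}\le\delta$, the property*

$$(P_k)\qquad e^k\neq0,\quad\operatorname{dist}(u^k,C)\le\alpha,\quad q^k\ge r$$

*implies $(P_{k+1})$.*

*Proof.* We claim that for small $\alpha$, property $(P_k)$ and $\max(\eta^k,\eta^{k+1})\le\alpha$ imply $q^{k+1}\ge r$. Otherwise there is a sequence of counterexamples with $\alpha\to0$, along which we may assume that $u^k\to u\in C$. By (3.1),

$$q^k\to R(u)\ge r,\qquad u^{k+1}\to Tu/R(u),\qquad q^{k+1}\to R(Tu)\le r.$$

Lemma 2.1(ii) gives $R(u)=R(Tu)=r$ and then $r\in\Sigma$, a contradiction.

Fix such an $\alpha\le\delta_0$ and take $\delta\le\alpha$ with $c\delta/r\le\alpha$. The second inequality in (3.1) gives $\operatorname{dist}(u^{k+1},C)\le\alpha$. □

**THEOREM 3.1.** *Assume (U). Let $\{x^k\}$, computed by Algorithm 1, converge to $\bar x$ without reaching it, and let $M^k$ converge to the positive definite matrix $M$. Then exactly one of the following holds:*

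*(i) $e^{k+2}=o(\|e^k\|)$;*

*(ii) $\|e^{k+1}\|_M/\|e^k\|_M$ converges to an element of the finite set $\Sigma$.*

*If $g$ is affine, then in case (i) we have $e^{k+1}=o(\|e^k\|)$.*

*Proof.* The two cases exclude each other because $0\notin\Sigma$. Suppose that (i) fails. As $\{q^k\}$ is bounded, there is $r_0>0$, $r_0\notin\Sigma$, such that $\min(q^{k-1},q^k)\ge r_0$ for infinitely many $k$. Along these indices, $\operatorname{dist}(u^k,C)\to0$ by (3.1). Lemma 3.1 then gives $q^k\ge r_0$ for all large $k$. Hence $\operatorname{dist}(u^k,C)\to0$ for the whole sequence.

Let $\sigma:=\limsup q^k$. For any $r\in(0,\sigma)\setminus\Sigma$ we have $q^k\ge r$ infinitely often, hence for all large $k$ by Lemma 3.1. So $q^k\to\sigma$. By (3.1), a limit point $u\in C$ of $\{u^k\}$ satisfies $R(u)=R(Tu)=\sigma$. Thus $\sigma\in\Sigma$.

If $g$ is affine, then $u^k\in C$ for large $k$. The same argument then gives (ii) as soon as $q^k$ does not tend to $0$. □

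We now prove that the sequence exists and converges when $\rho(M)<1$, and that the rate $\rho(M)$ does occur.

**THEOREM 3.2.** *Assume (U), let $M$ be symmetric positive definite, and put $\rho:=\rho(M)$.*

*(i) If $\rho<\theta<1$, there are $\delta,K>0$ with the following property. If $\|e^0\|\le\delta$ and $\|M^k-M\|\le\delta$ for all $k$, then Algorithm 1 is well defined and*

$$\|e^k\|+\|\lambda^{k+1}-\bar\lambda\|\le K\theta^k\|e^0\|.$$

*(ii) If $\rho=0$, the sequences in (i) satisfy, for $k\ge1$,*

$$\|e^{k+1}\|\le c\,(\|e^{k-1}\|+\|M^k-M\|)\,\|e^{k-1}\|.$$

*If $g$ is affine, $e^{k-1}$ may be replaced by $e^k$ in this estimate.*

*(iii) If $0<r<\rho$, there are $\delta>0$ and a nonempty open cone $\Omega$ with the following property. If $e^0\in\Omega$ and $\eta^j\le\delta$ for all $j\le k$, then $q^j\ge r$ for all $j\le k$.*

*Proof.* Since $T$ is Lipschitz, Lemma 2.1(i) gives $\|Te\|_M\le\rho\|e\|_M+c\operatorname{dist}(e,C)$. With Lemma 2.2 we obtain, for $k\ge1$ and as long as $\eta^{k-1},\eta^k\le\delta_0$,

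$$\|e^{k+1}\|_M\le(\rho+c_1\eta^k)\|e^k\|_M+c_1\|e^{k-1}\|_M^2. \tag{3.2}$$

The last term is absent if $g$ is affine.

By (2.7), there is $K_1\ge1$ with $\|e^1\|_M\le K_1\theta\|e^0\|_M$. Assume that $\|e^j\|_M\le K_1\theta^j\|e^0\|_M$ for $j\le k$. Then $\eta^j=O(\delta)$ for $j\le k$, and the right-hand side of (3.2) is at most

$$(\rho+O(\delta))K_1\theta^k\|e^0\|_M,$$

uniformly in $k$. For small $\delta$ the induction continues. Together with (2.7), this proves (i). Point (ii) follows from (3.2) and (2.7).

For (iii) we may increase $r$ so that $r\notin\Sigma$. Take $\alpha,\delta$ from Lemma 3.1, choose $r'\in(r,\rho)$, and define

$$\Omega:=\{e\ne0;\ \operatorname{dist}(e,C)<\alpha\|e\|_M,\ R(e)>r'\}.$$

This cone is open, and it is nonempty by Lemma 2.1(i). After reducing $\delta$, (3.1) gives $q^0\ge r$ when $e^0\in\Omega$. So $(P_0)$ holds, and Lemma 3.1 applies repeatedly. □

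**DEFINITION 3.1.** *A positive definite rule is a continuous mapping $\mathcal M$ from a neighbourhood of $(\bar x,\bar\lambda)$ into the symmetric positive definite matrices. It is used in Algorithm 1 by taking $M^k=\mathcal M(x^k,\lambda^k)$.*

*The rule is locally convergent if, for each neighbourhood $V$ of $(\bar x,\bar\lambda)$, all sequences starting close enough to this point stay in $V$ and converge to it.*

Constant matrices are examples. So are the matrices obtained from $H(x,\lambda)$ by adding a large fixed multiple of the identity, or by raising its eigenvalues to a fixed positive threshold.

**COROLLARY 3.1.** *Assume (U). Let $\mathcal M$ be a positive definite rule and $\rho:=\rho(\mathcal M(\bar x,\bar\lambda))$.*

*(i) The rule is locally convergent if $\rho<1$, and is not if $\rho>1$.*

*(ii) If it is locally convergent, the largest value of $\limsup\|e^k\|^{1/k}$ over all starting points near $(\bar x,\bar\lambda)$ is $\rho$. If moreover $\rho>0$, then $q^k\to\rho$ for all such starting points with $e^0$ in a nonempty open cone.*

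*(iii) If $\rho=0$ and $\mathcal M$ is locally Lipschitz, then $e^{k+2}=O(\|e^k\|^2)$. If in addition $g$ is affine and $\mathcal M$ does not depend on $\lambda$, then $e^{k+1}=O(\|e^k\|^2)$.*

*Proof.* Take $M=\mathcal M(\bar x,\bar\lambda)$. If $\rho<1$ and the starting point is close enough, the induction proving Theorem 3.2(i) keeps $(x^k,\lambda^k)$ in the region where $\|M^k-M\|\le\delta$. If $\rho>1$, apply Theorem 3.2(iii) with $r>1$. This proves (i).

The upper bound in (ii) follows from Theorem 3.1. If $\rho>0$, apply Theorem 3.2(iii) with $r<\rho$ larger than all the other elements of $\Sigma$. Theorem 3.1 then forces $q^k\to\rho$.

Point (iii) follows from Theorem 3.2(ii), since $M^k-M=O(\|e^{k-1}\|)$ by (2.7), and $M^k-M=O(\|e^k\|)$ when $\mathcal M$ does not depend on $\lambda$. □

**REMARK 3.1.** (i) If $C$ is a subspace, $\rho(M)$ is the spectral radius of $\mathrm{Id}-M_C^{-1}H_C$, where $M_C$ and $H_C$ are the reduced matrices. This is the classical rate. In general, the corresponding spectral radius on the span of $C$ is only an upper bound. For

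$$C=\mathbb R^2_+,\qquad H=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad M=\mathrm{Id},$$

it equals $2$, whereas $\rho(M)=0$.

(ii) Let $C\ne\{0\}$. Some $M$ has $\rho(M)<1$ iff the weak second-order sufficient condition holds. Necessity follows from (2.5) with $z=u$. Conversely, let $\gamma>0$ be the minimum of $u^THu$ over the unit vectors of $C$, and let $\beta$ be the largest eigenvalue of $H$. The Cauchy–Schwarz inequality for the positive semidefinite matrix $\beta\,\mathrm{Id}-H$ gives

$$\rho(\beta\,\mathrm{Id})\le1-\gamma/\beta. \tag{3.3}$$

(iii) The equality $\rho(M)=0$ says that $(H-M)d$ has zero projection onto $C$ for every $d\in-C$. It is a limit form of the condition in [5, Thm 6.2].

## 4. Characterization of the cones that always allow a zero rate

In this section $C$ is any polyhedral cone in $\mathbb R^n$, and all matrices are symmetric. Let $L:=C\cap(-C)$ be the lineality space, and put

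$$m(C):=\dim C-\dim L,\qquad \mathcal N(C):=\{N;\ z^TNu\ge0\ \text{ for all }u,z\in C\}.$$

By Definition 2.1, $\rho(M;H,C)=0$ iff $H-M\in\mathcal N(C)$.

**THEOREM 4.1.** *For a polyhedral cone $C$ the following are equivalent:*

*(a) $m(C)\le3$, or $C$ has at most four facets.*

*(b) For every $H$ strictly copositive on $C$, some positive definite $M$ satisfies $\rho(M;H,C)=0$.*

*(c) There is $\theta<1$ such that, for every $H$ strictly copositive on $C$, some positive definite $M$ satisfies $\rho(M;H,C)\le\theta$.*

We need three lemmas. The first gives the decomposition in low dimension. The second describes the obstruction, and the third finds it inside every cone that violates (a).

**LEMMA 4.1.** *Let $C$ be a pointed polyhedral cone spanning $\mathbb R^m$, with $m\le3$. Every $H$ strictly copositive on $C$ is the sum of a positive semidefinite matrix and an element of $\mathcal N(C)$.*

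*Proof.* We may assume that $H$ has a negative eigenvalue. It also has a positive one. As $m\le3$, it has exactly one positive or exactly one negative eigenvalue.

a) *One positive eigenvalue* (this case goes back to Haynsworth and Hoffman [13]). Write $x^THx=l(x)^2-\|Px\|^2$ with $l$ and $P$ linear. The linear form $l$ does not vanish on the convex set $C\setminus\{0\}$, so we may assume that $l(x)\ge\|Px\|$ on $C$. Then

$$z^THu=l(z)l(u)-(Pz)^TPu\ge0\quad\text{for }u,z\in C,$$

that is, $H\in\mathcal N(C)$.

b) *One negative eigenvalue.* Write $x^THx=\|Px\|^2-l(x)^2$, where some $x_0$ satisfies $Px_0=0$ and $l(x_0)=1$. For each choice of sign,

$$\max_{\|a\|\le1}\big(a^TPx\pm l(x)\big)\ge0\quad\text{for all }x\in C.$$

Apply the minimax theorem on a compact convex base of $C$. It gives vectors $a_+,a_-$ of norm at most one such that the linear forms

$$h_\pm(x):=a_\pm^TPx\pm l(x)$$

are nonnegative on $C$. They do not vanish at $x_0$, so they are positive in the interior of $C$.

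If $x^THx<0$, then $|l(x)|>\|Px\|$, and so $h_+(x)h_-(x)<0$. In other words, $h_+(x)h_-(x)\ge0$ implies $x^THx\ge0$. Since $h_+h_-$ takes a positive value, the S-lemma (see [17]) provides $\mu\ge0$ such that

$$x^THx-\mu\,h_+(x)h_-(x)\ge0\quad\text{for all }x.$$

The bilinear form associated with $h_+h_-$ is $\frac12\big(h_+(u)h_-(z)+h_+(z)h_-(u)\big)$, which is nonnegative on $C\times C$. □

**DEFINITION 4.1.** *A matrix $A$ is an obstruction on a cone $D\subset\mathbb R^m$ if it is copositive on $D$, does not belong to $\mathcal N(D)$, and satisfies $z_j^TAz_j=0$ for some basis $z_1,\dots,z_m$ of $\mathbb R^m$ contained in $D$.*

**LEMMA 4.2.** *(i) If $A$ is an obstruction on a polyhedral cone $D$, there is $\kappa$ such that*

$$\rho(M;A+\varepsilon\,\mathrm{Id},D)\ge1-\kappa\varepsilon$$

*for all $\varepsilon>0$ and all positive definite $M$.*

*(ii) There is an obstruction on $\mathbb R^m_+$ for each $m\ge5$. There is also one on $Q\times\mathbb R_+$ for each pointed three-dimensional polyhedral cone $Q$ with at least four extreme rays.*

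*Proof.* a) *Proof of (i).* Write $\rho$ for the rate; we may assume $\rho<1$. Taking $u=z=z_j$ in (2.5) gives $(1-\rho)\|z_j\|_M^2\le\varepsilon\|z_j\|^2$. Expanding in the basis $\{z_j\}$, we find $\kappa_1$, independent of $M$ and $\varepsilon$, such that

$$\|w\|_M^2\le\frac{\kappa_1\varepsilon}{1-\rho}\|w\|^2\quad\text{for all }w\in\mathbb R^m.$$

Fix unit vectors $u,z\in D$ with $z^TAu<0$. By (2.5) again,

$$0<-z^TAu\le\varepsilon+(1+\rho)\|u\|_M\|z\|_M\le\frac{(1+2\kappa_1)\varepsilon}{1-\rho}.$$

This proves (i).

b) *The orthant.* Take Horn's form

$$\begin{aligned}x^TAx&:=(x_1+\dots+x_5)^2-4(x_1x_2+x_2x_3+x_3x_4+x_4x_5+x_5x_1)\\&\;=(x_1-x_2+x_3-x_4+x_5)^2+4x_1x_4+4x_5(x_2-x_1).\end{aligned} \tag{4.1}$$

By cyclic symmetry we may assume $x_2\ge x_1$, so $A$ is copositive. We have $A_{12}=-1$.

Let $\mathbf 1_j$ be the coordinate vectors. The form vanishes at the five cyclic sums $\mathbf 1_1+\mathbf 1_2,\dots,\mathbf 1_5+\mathbf 1_1$, and at $\mathbf 1_j$ for $j>5$. These vectors form a basis, because $2\cdot\mathbf 1_1$ is the alternating sum of the five cyclic sums, and similarly for $\mathbf 1_2,\dots,\mathbf 1_5$.

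c) *The cone $Q\times\mathbb R_+$.* Let $w_1,\dots,w_t$, with $t\ge4$, generate the extreme rays of $Q$ in cyclic order. Choose linear forms $a_1,a_2$, nonnegative on $Q$, such that

$$a_1(w_1)=a_1(w_2)=0,\qquad a_2(w_2)=a_2(w_3)=0,\qquad a_1(w_4)=a_2(w_4)=1.$$

Since $w_4$ is extreme, there is a linear form $b$ with $b(w_4)=1$ and $b(w_j)\le0$ for $j\ne4$. Checking on the generators shows that $b\le a_1$ and $b\le a_2$ on $Q$. Let $A$ be the matrix of the quadratic form

$$(y,s)\mapsto a_1(y)a_2(y)-2s\,b(y)+s^2. \tag{4.2}$$

Let $y\in Q$ and $s\ge0$. If $b(y)\le0$, all three terms are nonnegative. Otherwise the form is at least $(b(y)-s)^2$. So $A$ is copositive.

The form vanishes at $(w_1,0)$, $(w_2,0)$, $(w_3,0)$ and $(w_4,1)$, which are linearly independent. Its bilinear form takes the value $-1$ on the pair $(w_4,0)$, $(0,1)$. □

The next lemma uses a rescaling argument familiar in the projective geometry of convex sets (see Benzécri [3]).

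**LEMMA 4.3.** *Let $C$ be a pointed polyhedral cone spanning $\mathbb R^m$. Assume that $m\ge5$, or that $m=4$ and $C$ has at least five facets. In suitable linear coordinates there are a cone $D$ as in Lemma 4.2(ii) and invertible linear maps $S_\tau$, $\tau\ge1$, such that:*

*(i) $D\subset S_\tau C$ for all $\tau$;*

*(ii) every matrix strictly copositive on $D$ is strictly copositive on $S_\tau C$ for all large $\tau$.*

*Proof.* It suffices to find $D\subset C$ and $S_\tau$ with $S_\tau D=D$, such that for each extreme generator $v_j$ of $C$ the vector $v_j^\tau:=S_\tau v_j/\|S_\tau v_j\|$ tends to a point $v_j^\infty\in D$ as $\tau\to\infty$.

Indeed, (i) is then clear. The convex combinations of the $v_j^\tau$ converge uniformly to those of the $v_j^\infty$. As $D$ is pointed, the latter form a compact subset of $D\setminus\{0\}$. This gives (ii).

a) *The case $m\ge5$.* Take a chain of faces $\{0\}=F_0\subset F_1\subset\dots\subset F_m=C$ with $\dim F_i=i$. Choose the $i$-th basis vector in $F_i\setminus F_{i-1}$. Then $D:=\mathbb R_+^m\subset C$.

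A point of $F_i\setminus F_{i-1}$ has zero coordinates beyond the $i$-th. Its $i$-th coordinate is positive, because $F_{i-1}$ is a facet of $F_i$. Under $S_\tau:=\operatorname{diag}(\tau,\tau^2,\dots,\tau^m)$, its direction therefore tends to $\mathbf 1_i$.

b) *The case $m=4$.* A base of $C$ is a three-dimensional polytope with at least five facets. If all its facets were triangles and all its vertices had degree three, Euler's formula would give exactly four facets. So one of the following two cases occurs.

*Some facet $Q$ of $C$ has at least four extreme rays.* Choose $w\in C\setminus Q$ and write points as $y+sw$ with $y\in\operatorname{span}Q$. Then $D:=Q\times\mathbb R_+\subset C$. Put $S_\tau(y,s):=(y,\tau s)$. The generators lying in $Q$ are fixed. The others have $s>0$, so their directions tend to $(0,1)$.

*Some extreme generator $w$ lies on at least four two-dimensional faces.* Choose a linear form $a$ with $a(w)=1$ that is negative on the other extreme rays. The cone $Q:=C\cap\ker a$ is the cone over the vertex figure at $w$. It has dimension three and at least four extreme rays. Write points as $y+sw$ with $y\in\ker a$, so that $D:=Q\times\mathbb R_+\subset C$, and put $S_\tau(y,s):=(y,s/\tau)$. The direction of $w$ is fixed. Any other generator $v$ has $y=v+|a(v)|w\in Q\setminus\{0\}$, and $S_\tau v\to(y,0)$. □

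*Proof of Theorem 4.1.* If $W$ is a complement of $L$ in $\operatorname{span}C$, then $C=L+C_0$ with $C_0:=C\cap W$. The cone $C_0$ is pointed, spans $W$, has dimension $m(C)$, and has as many facets as $C$. We will prove (a) ⇒ (b) ⇒ (c) ⇒ (a); the second implication is obvious.

a) *Proof of (a) ⇒ (b).* The form $H$ is positive definite on $L$. We may therefore take for $W$ the $H$-orthogonal complement of $L$ in $\operatorname{span}C$. Let $H_0$ be the restriction of the form $H$ to $W$. For small $\varepsilon>0$, the form $H_0-\varepsilon\,\mathrm{Id}$ is strictly copositive on $C_0$. We claim that it is the sum of a positive semidefinite form and an element of $\mathcal N(C_0)$.

If $m(C)\le3$, this is Lemma 4.1. Otherwise $C_0$ has dimension four and four facets, so it is linearly isomorphic to $\mathbb R^4_+$. Diananda's theorem [6] states that a matrix copositive on $\mathbb R^4_+$ is the sum of a positive semidefinite matrix and a matrix with nonnegative entries. The claim follows.

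Hence $H_0=M_0+N_0$, with $M_0$ positive definite and $N_0\in\mathcal N(C_0)$. Define $M$ as the direct sum of $H$ on $L$, of $M_0$ on $W$, and of any positive definite form on a complement of $\operatorname{span}C$. For $u,z\in C$ with components $u_0,z_0$ in $C_0$,

$$z^T(H-M)u=z_0^TN_0u_0\ge0.$$

So $\rho(M;H,C)=0$.

b) *Proof of (c) ⇒ (a).* Suppose that (a) fails, and let $\theta<1$. Apply Lemma 4.3 to $C_0$, and let $A$ be an obstruction on the resulting cone $D$. Take $\varepsilon>0$ with $1-\kappa\varepsilon>\theta$.

The matrix $A+\varepsilon\,\mathrm{Id}$ is strictly copositive on $D$, hence on $S_\tau C_0$ for some $\tau$. So

$$H_0:=S_\tau^T(A+\varepsilon\,\mathrm{Id})S_\tau$$

is strictly copositive on $C_0$. Let $H$ be the direct sum of $H_0$ and a positive definite form on a complement of $W$ containing $L$. Then $H$ is strictly copositive on $C$.

The rate is invariant under linear changes of variables, and it does not increase when the cone is replaced by a subcone. Since $S_\tau^{-1}D\subset C$, Lemma 4.2(i) gives $\rho(M;H,C)\ge1-\kappa\varepsilon>\theta$ for every positive definite $M$. Thus (c) fails. □

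## 5. Application to nonlinear programming

We return to problem (2.1). Under (U), relation (2.3) shows that $\operatorname{span}C=\ker g'_{I^*}(\bar x)$. Hence

$$m(C)=\operatorname{rank}g'_{I^*\cup I^0}(\bar x)-|I^*|.$$

The number of facets of $C$ is at most $|I^0|$. If the gradients of the active constraints are linearly independent, both numbers equal $|I^0|$.

**THEOREM 5.1.** *(i) Assume (U) and the weak second-order sufficient condition. Assume that $m(C)\le3$ or that $C$ has at most four facets; this holds if at most four constraints are weakly active. Then there is a constant symmetric matrix $N$ such that*

$$\mathcal M(x,\lambda):=H(x,\lambda)-N$$

*is a locally convergent positive definite rule, with $e^{k+2}=O(\|e^k\|^2)$. If $g$ is affine, $\{x^k\}$ converges quadratically.*

*(ii) Let $C$ be any other polyhedral cone and let $0<\theta<1$. There is a quadratic program whose solution has critical cone $C$ and satisfies (U) and the weak second-order sufficient condition, with the following property. For every locally convergent positive definite rule, the ratio $q^k$ has a limit greater than $\theta$ for all starting points near the solution with $e^0$ in some nonempty open cone.*

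*Proof.* For (i), take $M$ from Theorem 4.1(b), put $N:=H-M$, and apply Corollary 3.1. When $g$ is affine, $H(x,\lambda)$ does not depend on $\lambda$.

For (ii), Theorem 4.1 gives $H$, strictly copositive on $C$, with $\rho(M;H,C)>\theta$ for all positive definite $M$. Minimize $\frac12x^THx$ over $C$, where $C$ is described by independent equations for its span and one inequality for each facet. The solution is $\bar x=0$. A point in the relative interior of $C$ satisfies all these inequalities strictly, so $\bar\lambda=0$ is the only multiplier, and the critical cone is $C$. Corollary 3.1(ii) gives the conclusion. □

Under linear independence, a suitable rule can be found by solving a linear matrix inequality.

**PROPOSITION 5.1.** *Assume that $\bar x$ has a Lagrange multiplier and that the gradients of the active constraints are linearly independent. A positive definite $M$ with $\rho(M)=0$ exists iff there are $\beta\ge0$ and a symmetric matrix $Z$ with nonnegative entries such that*

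$$\mathcal M(x,\lambda):=H(x,\lambda)+\beta\,g'_{I^*}(x)^Tg'_{I^*}(x)-g'_{I^0}(x)^TZ\,g'_{I^0}(x) \tag{5.1}$$

*is positive definite at $(\bar x,\bar\lambda)$. Any such pair $(\beta,Z)$ gives a rule with the convergence properties stated in Theorem 5.1(i).*

*Proof.* Put $G:=g'_{I^0}(\bar x)$. For $u,z\in C$ the vectors $Gu$ and $Gz$ are nonpositive, so

$$z^T\big(H-\mathcal M(\bar x,\bar\lambda)\big)u=(Gz)^TZ\,Gu\ge0.$$

If (5.1) is positive definite at $(\bar x,\bar\lambda)$, its rate is therefore zero, and Corollary 3.1 applies.

Conversely, let $M$ be positive definite with $N:=H-M\in\mathcal N(C)$. The bilinear form $N$ vanishes on $L\times\operatorname{span}C$, where $L=\ker G\cap\operatorname{span}C$. So it coincides on $\operatorname{span}C$ with $G^TZG$ for some symmetric $Z$. As $G$ maps $C$ onto the nonpositive orthant, $Z$ has nonnegative entries. Now $H-G^TZG$ is positive definite on $\ker g'_{I^*}(\bar x)$, and so (5.1) is positive definite for large $\beta$. □

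**REMARK 5.1.** With four weakly active constraints the inequality has eleven unknowns, whatever the size of the problem. It is strict, so its solutions remain valid under small changes of the data. The sets $I^*$ and $I^0$ can be identified near the solution as in Facchinei, Fischer and Kanzow [7].

**REMARK 5.2.** (i) *Five bound constraints.* Minimize $\frac12x^T(A+\varepsilon\,\mathrm{Id})x$ over $\mathbb R^5_+$, where $A$ is given by (4.1) and $\varepsilon>0$. If $\rho:=\rho(M)<1$, each cyclic sum $z$ satisfies $\|z\|_M^2\le2\varepsilon/(1-\rho)$. Hence $\|\mathbf 1_j\|_M^2\le25\varepsilon/(2(1-\rho))$. Relation (2.5) also gives $1\le(1+\rho)\|\mathbf 1_1\|_M\|\mathbf 1_2\|_M$. The largest eigenvalue of $A$ is $1+\sqrt5$, so with (3.3) we obtain

$$\frac{2-25\varepsilon}{2+25\varepsilon}\le\inf_M\rho(M)\le\frac{1+\sqrt5}{1+\sqrt5+\varepsilon}.$$

The upper bound comes from a multiple of the identity, that is, from the gradient projection method. As $\varepsilon\to0$, no positive definite rule improves the gap $1-\rho$ of that method by more than a constant factor.

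(ii) *Four variables.* Without linear independence, the same phenomenon occurs in $\mathbb R^4$. Applying (4.2) to the cone over a square leads to the problem

$$\min\ y_1y_2-2s(y_1+y_2-y_3)+s^2+\varepsilon(\|y\|^2+s^2);\qquad 0\le y_1\le y_3,\quad 0\le y_2\le y_3,\quad s\ge0.$$

Its multiplier is unique, and $\inf_M\rho(M)\ge1-O(\varepsilon)$ by Lemma 4.2. Theorem 5.1(i) shows that there is no such example with three variables.

**REMARK 5.3.** The lower bounds concern full steps and symmetric matrices that stay near one positive definite matrix. They do not cover singular limits, or matrices that depend on the direction from which $\bar x$ is approached. For instance, in the quadratic programs of Theorem 5.1(ii), let $x\in C\setminus\{0\}$. The matrix $H+\beta(\mathrm{Id}-xx^T/\|x\|^2)$ is positive definite for large $\beta$ and sends $x$ to the solution in one step, but it has no limit as $x\to0$.
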